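# Non-asymptotic approximations of Gaussian neural networks of general architecture via a second-order Poincaré inequality without second derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bordino, Favaro and Fortini proposed second-order Poincaré inequalities as an architecture-free route to quantitative central limit theorems (QCLTs) for Gaussian neural networks (NNs). Their results exclude the ReLU, lose a power of the width at depth two, and concern fully-connected NNs only. We remove these three restrictions. First, we prove a second-order Poincaré inequality for functionals with a single derivative, in which a conditional covariance of the gradient replaces the Hessian. The resulting criterion characterizes the joint asymptotic normality of correlated copies of the functional. Second, we apply it to every NN built from boundedly many affine, bilinear and coordinate-wise Lipschitz maps, with arbitrary sharing of weights, provided that non-smooth neurons carry a bias. Up to scale and logarithmic factors, the total variation distance to a Gaussian is at most the largest influence of a layer, which is computed from the *mean* of the back-propagated signal. This covers NNs outside the scope of tensor programs, such as those with tied circulant or Toeplitz weights. Under symmetry assumptions, the rate is $n^{-1/2}$ for pooled or tied read-outs and $n^{-1}$ for an independent read-out. Both exponents are optimal.

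## 1. Introduction

Fix an input $\mathbf x\in\mathbb R^d$, an activation $\tau:\mathbb R\to\mathbb R$ acting coordinate-wise, a depth $L$ and a width $n$. The fully-connected Gaussian NN is
$$
h^{(1)}=W^{(0)}\mathbf x+b^{(1)},\qquad h^{(l)}=\frac{W^{(l-1)}\tau(h^{(l-1)})}{\sqrt n}+b^{(l)},\qquad F=b+\frac{\langle w,\tau(h^{(L)})\rangle}{\sqrt n},\tag{1}
$$
where $h^{(l)}\in\mathbb R^n$, and the weights and biases are independent centered Gaussians with variances $\sigma_w^2$ and $\sigma_b^2$. As $n\to\infty$, the output $F$ converges in law to a Gaussian variable $N$ (Neal, 1996; Matthews et al., 2018).

The rate of convergence for (1) is well understood. Basteri and Trevisan (2024) and Apollonio et al. (2023) obtained $n^{-1/2}$. Favaro et al. (2025) found the optimal order
$$
d_{TV}(F,N)\lesssim n^{-1},\tag{2}
$$
and Trevisan (2023) reached this order for several inputs in Wasserstein distance. Celli (2026a,b) treats non-Gaussian weights and Edgeworth expansions.

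Other architectures have been studied through the tensor programs of Yang (2019). Agazzi et al. (2026) give Wasserstein rates that cover recurrent and transformer-type NNs, the preprint arXiv:2612.37191 treats backward passes, and Wen et al. (2026) prove a central limit theorem for the scalars computed by a class of smooth programs. A tensor program may reuse a whole matrix, but the entries of that matrix are independent. This is what makes Gaussian conditioning work. By contrast, one product with a circulant matrix typically determines the matrix, and leaves no randomness for its second use.

Bordino et al. (2024) suggested a different strategy: regard $F$ as a function of one Gaussian vector, and apply a second-order Poincaré inequality. For $\tau\in C^2$ and $N$ with the variance of $F$, they obtained
$$
d_{TV}(F,N)\lesssim n^{-1/2}\quad(L=1),\qquad\qquad d_{TV}(F,N)\lesssim n^{-1/4}\quad(L=2).\tag{3}
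$$
They attributed the loss in (3) to the generality of the method, reported that they could not include the ReLU, and left other architectures open.

### 1.1 Our contributions

We carry out this strategy for general architectures and Lipschitz activations.

Our tool is Theorem 2. Let $\theta=B_1$ be the endpoint of a Brownian motion, and let $\Sigma_t$ be the covariance of $\nabla F(\theta)$ given $B_t$. If $N$ has the mean and variance of $F$, then
$$
d_{TV}(F,N)\le\frac{6\,\|\nabla F\|_{L^2}}{\operatorname{Var}F}\int_0^1\sqrt{\frac{\mathbb E\|\Sigma_t\|}{1-t}}\,dt .\tag{4}
$$
The right-hand side is finite whenever $F$ is non-constant with a square-integrable gradient. Theorem 3 is a converse.

Our main result is Theorem 4. For any NN with $L$ bilinear or activation layers, whose non-smooth neurons carry a bias, it gives
$$
d_{TV}(F,N)\le(\kappa\log D)^{C_L}\,\frac{\lambda}{\operatorname{Var}F}.\tag{5}
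$$
Here $D$ is the total dimension, $\kappa$ is a scale parameter, and $\lambda$ is the largest influence of a layer. For a ReLU layer with biases of unit variance, the influence is $\max_i|\mathbb E[\partial F/\partial z_i]|$, where $z_i$ is the output of neuron $i$. No independence between weights or layers is assumed. Since the expectation is inside the absolute value, $\lambda$ can often be bounded by symmetry alone. In this way we obtain, up to logarithms:

- the rate $n^{-1/2}$ in (4) for the NN (1) at every depth, ReLU included, and the rate $n^{-1}$ for any NN of bounded scale with an independent read-out (Corollary 5);
- the optimal rate $n^{-1/2}$ for NNs with jointly Gaussian weight matrices, which may be structured and tied across layers (Corollary 6);
- the rate $n^{-1}$ for spectral statistics of a deep NN evaluated on $n$ inputs (Corollary 7).

The main new ingredient is Lemma 10. It writes the singular part of the Hessian of a NN in divergence form, as a sum of derivatives along the biases.

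Several ideas are borrowed. The Clark–Ocone formula was combined with Stein's method by Privault and Torrisi (2013), and conditional covariances along a Brownian path were used for normal approximation by Eldan et al. (2020). It is known that concentration of the scalar product of two correlated gradients implies normality (Chatterjee, 2009; Chen et al., 2017). Nourdin et al. (2021) obtained total variation bounds with one derivative for Breuer–Major sums. For smooth NNs with independent layers, Liu et al. (2020) bound the Hessian through the sup-norm of the back-propagated signal, and Zhu et al. (2022) bound it through matrix concentration. Lemma 9 is related to the matrix Poincaré inequalities of Huang and Tropp (2021). A different notion of influence governs the normality of Gaussian polynomials in Herry et al. (2024).

### 1.2 Organization of the paper

Section 2 fixes notation and recalls the classical inequality. Section 3 treats Gaussian functionals with one derivative, and Section 4 treats NNs. Section 5 discusses the limits of our results. All proofs are given in the appendices.

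## 2. Preliminaries on second-order Poincaré inequalities

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. For a random vector or matrix $X$, $\|X\|_{L^q}$ is the $L^q$ norm of $|X|$ or $\|X\|$. Throughout, $\theta\sim\mathcal N(0,I_P)$, and $\mathbb D^{1,2}$ is the space of variables $F=f(\theta)$ such that $f$ and its weak gradient are square-integrable. Unless stated otherwise, $\sigma^2=\operatorname{Var}F>0$ and $N\sim\mathcal N(\mathbb EF,\sigma^2)$. The total variation and 1-Wasserstein distances are $d_{TV}$ and $d_{W_1}$.

**Theorem 1 (Chatterjee, 2009).** *If $f\in C^2(\mathbb R^P)$ and $F=f(\theta)$ has a finite fourth moment, then*
$$
d_{TV}(F,N)\le\frac{2\sqrt5}{\sigma^2}\,\|\nabla F\|_{L^4}\|\nabla^2F\|_{L^4}.
$$

Nourdin et al. (2009) extended this bound to Wiener space. They also showed that, within a fixed Wiener chaos, it tends to zero if and only if $F$ is asymptotically normal. Vidotto (2020) replaced the operator norm by a sum over the entries of $(\nabla^2F)^2$, and this is the version behind (3). That sum ignores cancellations between entries. None of these bounds applies to a ReLU NN, whose Hessian is a singular measure.

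We use three standard facts. Let $(B_t)_{t\in[0,1]}$ be a Brownian motion in $\mathbb R^P$ with $B_1=\theta$. Let $(\mathcal F_t)$ be its filtration and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The Clark–Ocone formula states that
$$
F-\mathbb EF=\int_0^1\langle\mathbb E_t\nabla F,dB_t\rangle,\qquad F\in\mathbb D^{1,2}.\tag{6}
$$
The $L^1$ Poincaré inequality (Pisier, 1986) states that
$$
\mathbb E|F-\mathbb EF|\le\sqrt{\pi/2}\;\mathbb E|\nabla F|.\tag{7}
$$
Finally, suppose that $\mathbb E[(F-\mathbb EF)\phi(F)]=\mathbb E[\phi'(F)\Gamma]$ for all Lipschitz $\phi\in C^1$. Then Stein's method (Nourdin and Peccati, 2012, Chapter 3) gives
$$
d_M(F,N)\le c_M\,\mathbb E|\Gamma-\sigma^2|,\qquad c_{TV}=\frac2{\sigma^2},\quad c_{W_1}=\sqrt{\frac2{\pi\sigma^2}}.\tag{8}
$$

## 3. QCLTs for functionals with one derivative

For $F\in\mathbb D^{1,2}$, set
$$
v_t=\mathbb E_t\nabla F,\qquad\Sigma_t=\mathbb E_t\big[(\nabla F-v_t)(\nabla F-v_t)^T\big],\qquad\mathcal S(F)=\int_0^1\sqrt{\frac{\mathbb E\|\Sigma_t\|}{1-t}}\,dt .
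$$
The quantity $\|\Sigma_t\|^{1/2}$ is the largest conditional standard deviation of a directional derivative of $F$. Hence $\mathcal S$ is a seminorm, and
$$
\mathcal S(F)\le2\|\nabla F\|_{L^2}.\tag{9}
$$

**Theorem 2.** *For $F\in\mathbb D^{1,2}$ and $M\in\{TV,W_1\}$,*
$$
d_M(F,N)\le3c_M\int_0^1\frac{\mathbb E\sqrt{\langle v_t,\Sigma_tv_t\rangle}}{\sqrt{1-t}}\,dt\le3c_M\,\|\nabla F\|_{L^2}\,\mathcal S(F).
$$
*If $F=(F_1,\dots,F_p)$ has components in $\mathbb D^{1,2}$ and a positive definite covariance $\mathbf C$, and $N\sim\mathcal N(\mathbb EF,\mathbf C)$, then*
$$
d_{W_1}(F,N)\le3\sqrt p\,\|\mathbf C^{-1}\|\,\|\mathbf C\|^{1/2}\sum_{i=1}^p\|\nabla F_i\|_{L^2}\sum_{j=1}^p\mathcal S(F_j).
$$

The proof is in Appendix B. If $F$ is twice differentiable, the Gaussian Poincaré inequality gives $\Sigma_t\preceq(1-t)\mathbb E_t[(\nabla^2F)^2]$, so that $\mathcal S(F)\le\|\nabla^2F\|_{L^2}$. Thus Theorem 2 contains Theorem 1, up to the numerical constant. If instead $F=\sum_i\phi_i(\theta_i)$ with each $\phi_i$ only Lipschitz, then $\Sigma_t$ is diagonal and $\mathcal S(F)\le2\max_i\operatorname{Lip}(\phi_i)$.

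Normality of $F$ alone does not force $\mathcal S(F)$ to be small, since $\theta_1\cos\theta_3+\theta_2\sin\theta_3$ is exactly Gaussian. A converse holds for correlated copies. Let $F_n=f_n(\theta)$ with $\theta\in\mathbb R^{P_n}$, and let $\xi_0,\xi_1,\dots$ be independent copies of $\theta$. A *replica* of $F_n$ is a variable $f_n(\sum_ar_a\xi_a)$, where $r$ is a finitely supported unit vector that does not depend on $n$. Let $(P_s)$ be the Ornstein–Uhlenbeck semigroup.

**Theorem 3.** *Let $\mathbb EF_n=0$ and $\sup_n\|\nabla F_n\|_{L^4}<\infty$. The following are equivalent:*

1. *for every finite family of replicas of $F_n$, every subsequential limit in law is a (possibly degenerate) Gaussian vector;*
2. *$\mathcal S(P_sF_n)\to0$ for every $s>0$.*

*If moreover $\lim_{s\to0}\limsup_n\|\nabla(F_n-P_sF_n)\|_{L^2}=0$, then both are equivalent to $\mathcal S(F_n)\to0$.*

The proof is in Appendix C. Theorem 3 is a counterpart of the characterization of Nourdin et al. (2009) that needs neither a fixed chaos nor a second derivative.

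## 4. QCLTs for NNs of general architecture

Let $T=(T_{ijk})$ be a tensor. We write $T(x,y)_i=\sum_{j,k}T_{ijk}x_jy_k$. For $m=1,2,3$, let $T_m[u]$ be the matrix obtained by contracting the $m$-th index of $T$ with the vector $u$, and set
$$
\|T\|_\triangle=\max_{m=1,2,3}\ \sup_{|u|=1}\|T_m[u]\|_{HS}.
$$
Every centered Gaussian matrix can be written as $W=T_3[\theta]$. Then $Wx=T(x,\theta)$, and
$$
\|T\|_\triangle^2=\max\big\{\|\mathbb EWW^T\|,\ \|\mathbb EW^TW\|,\ \|\operatorname{Cov}(W)\|\big\},\tag{10}
$$
where $\operatorname{Cov}(W)$ is the covariance matrix of the entries of $W$. These are the parameters of Bandeira et al. (2023). We need the last one to be bounded, not small.

**The model.** A *Gaussian NN with $L$ layers* is a vector $z=(z^{(0)},\dots,z^{(L)})$ with $z^{(0)}=\theta$, together with an output $F=\langle\rho,z\rangle$. Layer $l\ge1$ has inputs
$$
x^{(l)}=A_lz+a_l,\qquad y^{(l)}=A_l'z+a_l',
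$$
where $A_l$ and $A_l'$ act only on the blocks $z^{(0)},\dots,z^{(l-1)}$. It is of one of two kinds:

- a *bilinear layer*: $z^{(l)}=T^{(l)}(x^{(l)},y^{(l)})$;
- an *activation layer*: $A_l'=0$, and $z_i=\tau_i(x_i)$ for each coordinate, or *neuron*, $i$ of the layer, with $\tau_i$ Lipschitz.

The objects $\rho,A_l,A'_l,a_l,a'_l,T^{(l)}$ are deterministic, and $\theta$ may be read any number of times. The model includes convolutions, skip connections, transposed and tied weights, and multiplicative gates. It also includes non-Gaussian weights, such as uniform ones, that are Lipschitz images of Gaussians.

A layer $k\ge1$ is a *parent* of $l$ if $A_l$ or $A_l'$ acts non-trivially on $z^{(k)}$. The *ancestors* of $l$ are its parents, their parents, and so on. We identify $\mathbb R^P$ with the first block of coordinates of $z$. A *free bias* for a neuron $i$ of layer $l$ is a vector $e_i\in\mathbb R^P$ such that
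$$
(A_le_i)_i=1,\qquad A_ke_i=0\ \text{ and }\ A_k'e_i=0\quad\text{for every ancestor $k$ of $l$}.\tag{11}
$$
Any bias that is not used by an ancestor is free, even if several neurons share it. In a recurrent NN with a shared Gaussian input matrix, the neurons at time $l$ have free biases whenever the $l$-th input is outside the span of the earlier ones.

We assume that each neuron is of one of two types, and we attach to it a number $c_i$:

- *regular*: $\tau_i'$ is $c_i$-Lipschitz;
- *rough*: the neuron has a free bias $e_i$, and $c_i\ge|e_i|\operatorname{Lip}(\tau_i)$.

**The parameters.** Let $D\ge8$ bound the dimensions of $z$ and of all inputs. Let the *scale* $\kappa\ge2$ bound $|\rho|$ and all of
$$
\|A_l\|,\quad\|A_l'\|,\quad\operatorname{Lip}(\tau_i),\quad c_i,\quad\|T^{(l)}\|_\triangle,\quad\|T^{(l)}_2[\mathbb Ex^{(l)}]\|,\quad\|T^{(l)}_3[\mathbb Ey^{(l)}]\|.
$$
Let $\beta=(\beta^{(0)},\dots,\beta^{(L)})$ be the signal computed by back-propagation, that is $\beta^{(l)}=\partial F/\partial z^{(l)}$; see (16). In particular $\beta^{(0)}=\nabla F$. The *influence* of layer $l$ is
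$$
\lambda_l=\big\|T_1^{(l)}[\mathbb E\beta^{(l)}]\big\|\quad\text{(bilinear layer)},\qquad\quad\lambda_l=\max_ic_i\,|\mathbb E\beta_i|\quad\text{(activation layer)},
$$
and $\lambda=\max_l\lambda_l$. The randomness enters $\kappa$ and $\lambda$ through first moments only.

**Theorem 4.** *There is a constant $C_L$, depending only on $L$, such that every Gaussian NN with $L$ layers satisfies, with $\Lambda=(\kappa\log D)^{C_L}$,*
$$
\|\beta\|_{L^2}\le\Lambda,\qquad\mathcal S(F)\le\Lambda\lambda .
$$
*Consequently $d_M(F,N)\le3c_M\Lambda^2\lambda$ for $M\in\{TV,W_1\}$.*

The proof occupies Appendices D and E. For $p$ outputs, apply Theorem 4 to each of them and use the second part of Theorem 2.

Some condition on rough neurons is necessary. Take $F=n^{-1/2}\sum_{i\le n}\operatorname{ReLU}(x_i)$ with $x_i=n^{-1/2}\theta_1$. Then every neuron has $\beta_i=n^{-1/2}$, and yet $F=\operatorname{ReLU}(\theta_1)$. The factor $|e_i|=\sqrt n$ detects this.

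The simplest case is that of a read-out vector used only once.

**Corollary 5.** *Let $F=\sigma_bb+n^{-1/2}\langle w,x^{(L)}\rangle$, where the scalar product is the last layer, and $(b,w)\in\mathbb R^{1+n}$ are coordinates of $\theta$ used nowhere else. Then $\lambda=n^{-1/2}$. Moreover, after enlarging $C_L$,*
$$
d_{TV}(F,N)\le\frac{\Lambda}{\sigma^4\,n}.
$$

The three corollaries of this section are proved in Appendix F. For the NN (1), with $\sigma_b>0$ and $\tau$ Lipschitz, $\kappa$ is bounded in $n$. Indeed $\|T_2[\mathbb Ex]\|$ is a constant multiple of $n^{-1/2}|\mathbb Ex|$, and the activations have bounded second moments. So (4) gives $n^{-1/2}$ at every depth, up to logarithms, and the loss in (3) is not inherent to second-order inequalities. The further gain to $n^{-1}$ comes from conditional Gaussianity, as in Favaro et al. (2025). That argument is not available for the outputs considered next.

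Let $b^{(1)},\dots,b^{(L)}$ be independent $\mathcal N(0,I_n)$ vectors. Independently of them, let $(W^{(l,k)})_{k<l}$ be *any* jointly Gaussian family of $n\times n$ matrices. They may, for instance, all be equal, or be transposes of one another. Set
$$
h^{(l)}=b^{(l)}+\sum_{k<l}W^{(l,k)}\tau(h^{(k)}),\qquad F=\frac{\langle u,u'\rangle}{\sqrt n},\tag{12}
$$
where $u$ and $u'$ are fixed linear combinations of the vectors $h^{(l)}$ and $\tau(h^{(l)})$.

**Corollary 6.** *Let $\tau$ be Lipschitz, and let the three norms on the right of (10) be at most $K_0$ for each $W=W^{(l,k)}$. Assume one of the following.*

*(a) $\tau$ is odd.*

*(b) The joint law of the matrices is invariant under conjugation by a transitive group of permutations, and $\|\operatorname{Cov}(W\mathbf 1)\|,\|\operatorname{Cov}(W^T\mathbf 1)\|\le K_0$ for each $W$. In this case $u$ and $u'$ may also involve the all-one vector $\mathbf 1$.*

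*Then, for $n\ge3$,*
$$
d_{TV}(F,N)\le\frac{C(\log n)^C}{\sigma^2\sqrt n},
$$
*where $C$ depends only on $L$, $K_0$, $\tau$ and the coefficients of $u$ and $u'$.*

Case (a) includes every sharing pattern $W_{ij}=n^{-1/2}\theta_{\pi(i,j)}$ in which a label occurs at most $K_0$ times in each row and column. Toeplitz, Hankel and circulant matrices are examples. Case (b) includes ReLU NNs with i.i.d. or symmetric weights, or with normalized independent weights on a vertex-transitive graph. It also includes single-channel convolutions on any finite group, with a full filter centered to have sum zero.

The centering cannot be dropped. With an uncentered circulant matrix and the ReLU, $n^{-1}|h^{(2)}|^2$ converges in law to a non-constant affine function of a $\chi^2_1$ variable. Nor are these NNs equivalent to tensor programs: $n^{-1}\mathbb E\|W^k\|_{HS}^2$ tends to $k!$ for a circulant matrix, and to $1$ for i.i.d. entries.

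The outputs in (12) include average pooling (in case (b)), the tied read-out $n^{-1/2}\langle h^{(1)},h^{(L)}\rangle$, and the reconstruction error $n^{-1/2}|h^{(L)}-h^{(1)}|^2$. For the last two, with $L\ge2$, conditioning on everything but $b^{(L)}$ shows that $\sigma^2\ge1$. The exponent $1/2$ is optimal, since $n^{-1/2}|b^{(1)}|^2$ is at distance of order $n^{-1/2}$ from $N$. The same example shows that the power of $\lambda$ in Theorem 4 is optimal.

Our last application lets the number of inputs grow with the width.

**Corollary 7.** *Let $X^{(0)},W^{(1)},\dots,W^{(L)}$ be independent $n\times n$ matrices with i.i.d. $\mathcal N(0,1)$ entries. Let $X^{(l)}=\tau(n^{-1/2}W^{(l)}X^{(l-1)})$, where $\tau$ is odd and $\tau,\tau'$ are Lipschitz. If $F=\operatorname{tr}[(n^{-1}X^{(L)T}X^{(L)})^k]$ and $n\ge3$, then*
$$
d_{TV}(F,N)\le\frac{C(\log n)^C}{\sigma^2\,n},\qquad C=C(L,k,\tau).
$$

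## 5. Discussion

Theorem 4 plays the role of a Berry–Esseen theorem for NNs: at a bounded scale, the output is close to Gaussian unless some layer has a non-negligible mean influence. Generality costs a power of a logarithm rather than a power of the width, and smoothness can be traded for a bias.

Our results have three limitations. First, as in Bordino et al. (2024), we compare $F$ with the Gaussian of the same mean and variance. We do not identify the limit of these parameters, which for structured weights depends on the sharing pattern. Second, $C_L$ grows quickly with $L$, and we do not know whether the logarithms are needed. For these two reasons, (2) remains the better result for the NN (1). Third, we do not cover discontinuous activations, or non-smooth neurons without a free bias. In particular, Theorem 4 does not apply to a ReLU NN after a gradient step. A second application of the divergence form in Lemma 10 seems a natural way to approach that case.

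## Appendix A. Martingale inequalities for random matrices

For a random square matrix $X$ and $q\ge2$, let $\|X\|_{S_q}=(\mathbb E\operatorname{tr}[(X^TX)^{q/2}])^{1/q}$. For a finite sequence of such matrices, let
$$
\operatorname{sq}_q(X_r)=\max\Big\{\Big\|\Big(\sum_rX_rX_r^T\Big)^{1/2}\Big\|_{S_q},\ \Big\|\Big(\sum_rX_r^TX_r\Big)^{1/2}\Big\|_{S_q}\Big\}.
$$
We use the non-commutative Burkholder–Gundy and Stein inequalities. For the order of the constants, see Randrianantoanina (2002) and Junge and Xu (2005).

**Theorem 8 (Pisier and Xu, 1997).** *There is an absolute constant $C$ such that, for $q\ge2$ and every filtration $(\mathcal H_r)$:*

1. *$\|\sum_rX_r\|_{S_q}\le Cq\operatorname{sq}_q(X_r)$ if the $X_r$ are martingale differences;*
2. *$\operatorname{sq}_q(\mathbb E[X_r\mid\mathcal H_r])\le Cq\operatorname{sq}_q(X_r)$ for arbitrary $X_r$.*

We also use the scalar Burkholder–Davis–Gundy inequality. For a real Brownian motion $\hat B$, an adapted square-integrable $\gamma$ and $q\ge2$,
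$$
\Big\|\Big(\int_0^1\gamma_t^2\,dt\Big)^{1/2}\Big\|_{L^q}\le Cq\,\Big\|\int_0^1\gamma_t\,d\hat B_t\Big\|_{L^q}.\tag{13}
$$

**Lemma 9.** *Let $g$ be a random vector with $g-\mathbb Eg=\int_0^1\mathbb E_t[Z_t]\,dB_t$, where $(Z_t)$ is a matrix-valued process, not necessarily adapted. Let $\zeta=\|\int_0^1Z_tZ_t^Tdt\|^{1/2}$. If $T$ has dimensions at most $D$, with $D\ge8$, and $q\ge\log D$, then*
$$
\big\|T_m[g-\mathbb Eg]\big\|_{L^q}\le Cq^2\,\|T\|_\triangle\,\|\zeta\|_{L^q},\qquad m=1,2,3.
$$

*Proof.* Assume $\zeta\in L^q$, and pad all slices of $T$ with zeros to size $D\times D$. Let $(\delta_a)$ denote the standard basis, and put $V_i=T_m[\delta_i]$ and $X_{t,a}=T_m[Z_t\delta_a]$. Then
$$
T_m[g-\mathbb Eg]=\sum_a\int_0^1\mathbb E_t[X_{t,a}]\,dB^a_t .
$$
For a unit vector $x$, the sum $\sum_i|V_i^Tx|^2$ is the squared Hilbert–Schmidt norm of a contraction of $T$ with $x$. Hence $\sum_iV_iV_i^T\preceq\|T\|_\triangle^2I$, and
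$$
\sum_a\int_0^1X_{t,a}X_{t,a}^T\,dt=\sum_{i,i'}\Big(\int_0^1Z_tZ_t^Tdt\Big)_{ii'}V_iV_{i'}^T\preceq\zeta^2\|T\|_\triangle^2I .\tag{14}
$$
The same bound holds for the transposed matrices.

Split $[0,1]$ into intervals $[t_r,t_{r+1}]$ of length $h$. Let $\bar X_{r,a}$ be the average of $X_{t,a}$ on the $r$-th interval, and set
$$
\Xi_h=\sum_{r,a}\mathbb E_{t_r}[\bar X_{r,a}]\,(B^a_{t_{r+1}}-B^a_{t_r}).
$$
Apply part 1 of Theorem 8 to the increments of this stochastic integral along finer and finer partitions. Their sums of squares converge in $L^{q/2}$ to the quadratic variation, so
$$
\|\Xi_h\|_{S_q}\le Cq\operatorname{sq}_q\big(\sqrt h\,\mathbb E_{t_r}\bar X_{r,a}\big).
$$
By part 2, this is at most $C^2q^2\operatorname{sq}_q(\sqrt h\,\bar X_{r,a})$. By Jensen's inequality and (14), the last square function is at most $D^{1/q}\|T\|_\triangle\|\zeta\|_{L^q}$, and $D^{1/q}\le e$. As $h\to0$, $\Xi_h\to T_m[g-\mathbb Eg]$ in $L^2$, by Itô's isometry and the left-continuity of $(\mathcal F_t)$. Fatou's lemma concludes. ∎

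For the diagonal tensor, $\|T\|_\triangle=1$ and $\|T_m[g]\|=\max_i|g_i|$. So Lemma 9 also controls sup-norms.

## Appendix B. Proof of Theorem 2

Apply (6) to $F$ and to $\phi(F)$. By Itô's isometry, the hypothesis of (8) holds with
$$
\Gamma=\int_0^1\langle\nabla F,v_t\rangle\,dt,\qquad\sigma^2=\int_0^1\mathbb E|v_t|^2\,dt .
$$
Put $\eta_t=\mathbb E\sqrt{\langle v_t,\Sigma_tv_t\rangle}$. Since $v_t$ is $\mathcal F_t$-measurable, the conditional Cauchy–Schwarz inequality gives
$$
\mathbb E\big|\langle\nabla F,v_t\rangle-|v_t|^2\big|\le\eta_t .
$$

For $0<t<1$ we have $v_t=V_t(B_t)$, where $V_t(x)=\mathbb E\nabla f(x+\sqrt{1-t}\,\xi)$ and $\xi$ is standard Gaussian. This function is smooth, with Jacobian
$$
H_t(x)=(1-t)^{-1/2}\,\mathbb E\big[\nabla f(x+\sqrt{1-t}\,\xi)\,\xi^T\big].
$$
Thus $\sqrt{1-t}\,\langle u,H_tw\rangle$ is the covariance of $\langle u,\nabla f(x+\sqrt{1-t}\,\xi)\rangle$ and $\langle w,\xi\rangle$. Taking the supremum over unit vectors $w$,
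$$
|H_t(B_t)^Tu|^2\le\frac{\langle u,\Sigma_tu\rangle}{1-t}\qquad\text{for all }u.\tag{15}
$$
We have $\nabla|V_t|^2=2H_t^TV_t$ and $B_t\sim\mathcal N(0,tI)$. So (7) and (15) give
$$
\mathbb E\big||v_t|^2-\mathbb E|v_t|^2\big|\le\sqrt{2\pi t/(1-t)}\;\eta_t .
$$
Since $\sqrt{1-t}+\sqrt{2\pi t}\le\sqrt{1+2\pi}<3$, we obtain $\mathbb E|\Gamma-\sigma^2|\le3\int_0^1(1-t)^{-1/2}\eta_t\,dt$. With (8), this is the first inequality. The second follows from $\eta_t\le\|\nabla F\|_{L^2}(\mathbb E\|\Sigma_t\|)^{1/2}$.

In dimension $p$, let $v^i_t=\mathbb E_t\nabla F_i$ and $\Gamma_{ij}=\int_0^1\langle\nabla F_j,v_t^i\rangle dt$. Then
$$
\mathbb E[(F_i-\mathbb EF_i)\phi(F)]=\sum_j\mathbb E[\partial_j\phi(F)\Gamma_{ij}].
$$
Repeating the argument above with $\langle v^i_t,v^j_t\rangle$ in place of $|v_t|^2$ gives
$$
\sum_{i,j}\mathbb E|\Gamma_{ij}-\mathbf C_{ij}|\le3\sum_i\|\nabla F_i\|_{L^2}\sum_j\mathcal S(F_j).
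$$
For a 1-Lipschitz test function, the multivariate Stein equation has a $C^2$ solution whose Hessian has Hilbert–Schmidt norm at most $\sqrt p\,\|\mathbf C^{-1}\|\|\mathbf C\|^{1/2}$ (Nourdin and Peccati, 2012, Chapter 4). The claim follows. ∎

## Appendix C. Proof of Theorem 3

**2 implies 1.** Regard a replica of $P_sF_n$ as a function of finitely many $\xi_a$. Its gradient has conditional covariance $rr^T\otimes\Sigma_t$, so the replica has the same value of $\mathcal S$ as $P_sF_n$. Since $\mathcal S$ is a seminorm, it tends to zero for every fixed linear combination of such replicas. By Theorem 2, every subsequential limit of the combination is Gaussian. (If its variance tends to zero, the limit is degenerate.) We have $\|F_n-P_sF_n\|_{L^2}\le\sqrt s\,\|\nabla F_n\|_{L^2}$, and weak limits of Gaussian laws are Gaussian. Letting $s\to0$ gives statement 1.

**1 implies 2.** Call a sequence of random variables *approximable* if, for each $\epsilon>0$, some fixed linear combination of replicas of $F_n$ is within $\epsilon$ of it in $L^2$, for all $n$. Approximable sequences form a vector space that is closed under uniform $L^2$ limits. By statement 1, they have only Gaussian subsequential limits.

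Let $g_n=P_sf_n$. A replica of $g_n$ is approximable. Indeed, by Mehler's formula, it is within $m^{-1/2}\|F_n\|_{L^2}$ of an average of $m$ replicas of $F_n$.

Fix $t\in(0,1)$, and let $\theta^a=\sqrt t\,\xi_0+\sqrt{1-t}\,\xi_a$ for $a=1,2$. Consider the map $h\mapsto g_n(\theta^a\cos h+\xi_3\sin h)$. Its second derivative has mean square
$$
2\,\mathbb E\|\nabla^2g_n\|_{HS}^2+\mathbb E(\mathcal Lg_n)^2,
$$
where $\mathcal L$ is the generator of $(P_s)$. By the Hermite expansion, this is at most $C_s\,\mathbb EF_n^2$. Hence the first derivative at $h=0$, which is $\langle\nabla g_n(\theta^a),\xi_3\rangle$, is approximable.

Put $y_\pm=\nabla g_n(\theta^1)\pm\nabla g_n(\theta^2)$. The sequences $\langle y_\pm,\xi_3\rangle$ have only Gaussian limits. By hypercontractivity, they are bounded in $L^q$ for some $q>4$. So their fourth cumulants, which equal $3\operatorname{Var}|y_\pm|^2$, tend to zero. By polarization, $O_n=\langle\nabla g_n(\theta^1),\nabla g_n(\theta^2)\rangle$ satisfies $\operatorname{Var}O_n\to0$.

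Given $\xi_0$, the two gradients are independent, with the mean $v_t$ and covariance $\Sigma_t$ associated with $g_n$. Therefore
$$
\operatorname{Var}(O_n\mid\xi_0)=\|\Sigma_t\|_{HS}^2+2\langle v_t,\Sigma_tv_t\rangle .
$$
It follows that $\mathbb E\|\Sigma_t\|^2\to0$. Dominated convergence in $t$ gives $\mathcal S(P_sF_n)\to0$.

**The last assertion.** The first part of the proof, with $s=0$, shows that $\mathcal S(F_n)\to0$ implies statement 1. Conversely, (9) gives $\mathcal S(F_n)\le\mathcal S(P_sF_n)+2\|\nabla(F_n-P_sF_n)\|_{L^2}$. ∎

## Appendix D. Gradient and Hessian of a NN of general architecture

Let $M$ be the strictly lower block-triangular matrix whose block row $0$ vanishes, and whose block row $l$ is
$$
M_l=T_3^{(l)}[y^{(l)}]A_l+T_2^{(l)}[x^{(l)}]A_l'\qquad\text{or}\qquad M_l=\operatorname{diag}(\tau_i'(x_i))\,A_l,
$$
according to the kind of layer. Back-propagation computes
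$$
\beta=R^T\rho,\qquad R=(I-M)^{-1}=I+M+\dots+M^L.\tag{16}
$$
For a neuron $i$ of layer $l$, let $Q_i^T$ be the corresponding row of $A_lR$. We record three facts.

- **(F1)** The matrices $A_lR$ and $A_l'R$ involve only the $M_k$ with $k$ an ancestor of $l$. They vanish on the block $z^{(k)}$, $k\ge1$, unless $k$ is an ancestor of $l$. This follows from expanding $R$.
- **(F2)** Let $i$ be a rough neuron of layer $l$. The translation $\theta\mapsto\theta+se_i$ leaves the inputs and outputs of all ancestors of $l$ unchanged, and it adds $s$ to $x_i$. This follows from (11), by induction over the ancestors.
- **(F3)** By (F2), $x_i$ has a density for each rough neuron $i$. So $M$ and $\beta$ are defined almost surely.

In the rest of this appendix, the activations are $C^\infty$, with bounded derivatives of all positive orders. For $u\in\mathbb R^P$ we then have $\partial_uz=Ru$, so that $\nabla F=\beta^{(0)}$. Also $\partial_uR=R(\partial_uM)R$. Hence, for any deterministic $w$,
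$$
\partial_u\langle\beta,w\rangle=\langle\beta,(\partial_uM)Rw\rangle=\sum_l\langle w,U_lu\rangle+\sum_{i\text{ rough}}s_i\langle Q_i,w\rangle\langle Q_i,u\rangle,\tag{17}
$$
where $s_i=\beta_i\tau_i''(x_i)$. For a bilinear layer,
$$
U_l=R^T\big(A_l^T\,T_1^{(l)}[\beta^{(l)}]\,A_l'+A_l'^T\,T_1^{(l)}[\beta^{(l)}]^TA_l\big)R .
$$
For an activation layer, $U_l$ is the sum of $s_iQ_iQ_i^T$ over its regular neurons. Define the random influence $Y_l$ to be $\|T_1^{(l)}[\beta^{(l)}]\|$ or $\max_ic_i|\beta_i|$, according to the kind of layer. In both cases,
$$
\|U_l\|\le2\kappa^2\|R\|^2Y_l .\tag{18}
$$

The last sum in (17) has no bound in terms of the Lipschitz constants, and we now rewrite it. Fix $k\in\{0,\dots,L\}$. Let $\mathcal I$ be the set of rough neurons in the layers $l>k$, and let $Q$ be the matrix with rows $Q_i^T$, $i\in\mathcal I$. Put
$$
U=\sum_{l>k}U_l,\qquad G_i=\beta_i\,\tau_i'(x_i).
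$$

**Lemma 10.** *There are functions $\alpha_{ij}$ and $\nu_j$ of $\theta$, for $i,j\in\mathcal I$, such that for all $u\in\mathbb R^P$ and all $w$ supported on the blocks $k,\dots,L$,*
$$
\partial_u\langle\beta,w\rangle=\langle w,Uu\rangle+\sum_{i,j\in\mathcal I}\alpha_{ij}\langle Q_i,w\rangle\langle Q_i,u\rangle\,(\partial_{e_j}G_j-\nu_j).
$$
*They have the following properties:*

*(a) $|\nu_j|\le\kappa\|U\|$ and $\sum_j|\alpha_{ij}|\le(1+\kappa\|Q\|^2)^L$;*

*(b) $\alpha_{ij}Q_iQ_i^T$ is invariant under translations of $\theta$ along $e_j$.*

*Proof.* By (F1), the layers $l\le k$ do not contribute to (17) for such $w$. So
$$
\partial_u\langle\beta,w\rangle=\langle w,Uu\rangle+\sum_{j\in\mathcal I}s_j\langle Q_j,w\rangle\langle Q_j,u\rangle.\tag{19}
$$
Let $i\in\mathcal I$. By (F2), $\partial_{e_i}x_i=1$, and so $\partial_{e_i}G_i=s_i+\tau_i'(x_i)\,\partial_{e_i}\beta_i$. Apply (19) with $u=e_i$ and $w=\delta_i$, the basis vector of the coordinate $z_i$. This gives the linear system
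$$
\partial_{e_i}G_i=s_i+\nu_i+\sum_{j\in\mathcal I}K_{ij}s_j,
$$
where
$$
\nu_i=\tau_i'(x_i)\langle\delta_i,Ue_i\rangle,\qquad K_{ij}=\tau_i'(x_i)\langle Q_j,\delta_i\rangle\langle Q_j,e_i\rangle .
$$
By (F1), $K_{ij}$ vanishes identically unless the layer of $i$ is an ancestor of the layer of $j$. Therefore $K^L=0$, and we may set $\alpha=(I+K)^{-1}=\sum_{m<L}(-K)^m$. Solving for $s$ and substituting in (19) gives the identity.

We have $|\tau_i'|\,|e_i|\le c_i\le\kappa$. This gives the bound on $\nu_i$. By Cauchy–Schwarz, it also gives
$$
\sum_j|K_{ij}|\le|\tau_i'(x_i)|\,|Q\delta_i|\,|Qe_i|\le\kappa\|Q\|^2 .
$$
The maximal absolute row sum is a submultiplicative norm, so (a) follows.

For (b), expand $\alpha_{ij}Q_iQ_i^T$ into terms $\pm K_{i_0i_1}\cdots K_{i_{m-1}i_m}Q_iQ_i^T$, with $i_0=i$ and $i_m=j$. In a non-zero term, the layers of $i_0,\dots,i_{m-1}$ are ancestors of the layer of $j$. The term depends only on $x_{i_0},\dots,x_{i_{m-1}}$ and $Q_{i_0},\dots,Q_{i_m}$. By (F1), it is therefore a function of the inputs of the ancestors of the layer of $j$. By (F2), it is invariant along $e_j$. ∎

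## Appendix E. Proof of Theorem 4

For a random variable $X\ge0$ and a number $a\ge0$, write $X\prec a$ if
$$
\|X\|_{L^q}\le(\kappa q)^Ca\qquad\text{for all }q\ge\log D,
$$
with $C$ depending only on $L$. By Hölder's inequality, this relation is stable under sums and products whose number of terms depends only on $L$. It is also stable under maxima of at most $D$ variables, since $D^{1/q}\le e$.

In Steps 1 to 3 the activations are smooth, as in Appendix D. All functions below then have polynomial growth. The bounds will not depend on $\tau_i''$ for rough neurons.

**Step 1: the forward pass.** We show by induction on $l$ that $\|M_l\|\prec1$. For an activation layer, $\|M_l\|\le\kappa^2$.

Let $l$ be bilinear. By (F1) and the induction hypothesis, $\|A_lR\|\prec1$. The Jacobian of $x^{(l)}$ in $\theta$ is a submatrix of $A_lR$. By (6), Lemma 9 applies to $g=x^{(l)}$, with $Z_t$ equal to this Jacobian. Therefore
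$$
\|T_2^{(l)}[x^{(l)}]\|\le\kappa+\|T_2^{(l)}[x^{(l)}-\mathbb Ex^{(l)}]\|\prec1 .
$$
The same argument applies to $y^{(l)}$, and this completes the induction. We conclude that
$$
\|T_2^{(l)}[x^{(l)}]\|\prec1,\qquad\|T_3^{(l)}[y^{(l)}]\|\prec1,\qquad\|R\|\prec1,\qquad|\beta|\prec1 .\tag{20}
$$

**Step 2: one step of the backward pass.** Fix $k$, and suppose that $Y_l\prec\lambda$ for all $l>k$. We construct a process $(Z_t)$ such that
$$
\beta^{(k)}-\mathbb E\beta^{(k)}=\int_0^1\mathbb E_t[Z_t]\,dB_t,\qquad\zeta:=\Big\|\int_0^1Z_tZ_t^T\,dt\Big\|^{1/2}\prec\lambda .\tag{21}
$$

We use the notation of Lemma 10. By (18), (20) and part (a) of that lemma,
$$
\|Q\|\le\sqrt L\,\kappa\|R\|\prec1,\qquad\|U\|\prec\lambda,\qquad\max_j|\nu_j|\prec\lambda,\qquad\max_i\sum_j|\alpha_{ij}|\prec1 .\tag{22}
$$

For $j\in\mathcal I$, let $\mathcal G^j_t$ be generated by $\mathcal F_t$ and by the projection of the *whole* path $(B_s)_{s\le1}$ onto $e_j^\perp$. The process $\hat B^j=\langle e_j,B\rangle/|e_j|$ is independent of that projection, so it is a Brownian motion for $(\mathcal G^j_t)$. Put
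$$
\gamma_{j,t}=\mathbb E\big[\partial_{e_j}G_j\mid\mathcal G^j_t\big].
$$
The one-dimensional form of (6), applied conditionally on the projection, gives
$$
\int_0^1\gamma_{j,t}\,d\hat B^j_t=|e_j|\,\big(G_j-\mathbb E[G_j\mid\mathcal G^j_0]\big).
$$
If $j$ lies in layer $l$, then $|e_j||G_j|\le c_j|\beta_j|\le Y_l$. So (13) gives
$$
\max_{j\in\mathcal I}\Big(\int_0^1\gamma_{j,t}^2\,dt\Big)^{1/2}\prec\lambda .\tag{23}
$$

By part (b) of Lemma 10, $\alpha_{ij}Q_iQ_i^T$ is $\mathcal G^j_0$-measurable. Since $\mathcal F_t\subset\mathcal G^j_t$,
$$
\mathbb E_t\big[\alpha_{ij}Q_iQ_i^T\,\partial_{e_j}G_j\big]=\mathbb E_t\big[\alpha_{ij}Q_iQ_i^T\,\gamma_{j,t}\big].
$$
Set $d_{i,t}=\sum_j\alpha_{ij}(\gamma_{j,t}-\nu_j)$. Let $Z_t$ be the submatrix of $U+Q^T\operatorname{diag}(d_t)Q$ with rows in block $k$ and columns in block $0$. By Lemma 10 and the last display, $\mathbb E_t[\nabla\beta^{(k)}]=\mathbb E_t[Z_t]$. So (6) gives the representation in (21).

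By (22), (23) and Minkowski's inequality,
$$
d_*:=\max_i\Big(\int_0^1d_{i,t}^2\,dt\Big)^{1/2}\prec\lambda .
$$
For every unit vector $w$ in block $k$,
$$
\Big(\int_0^1|Z_t^Tw|^2dt\Big)^{1/2}\le\|U\|+\|Q\|\Big(\sum_i\langle Q_i,w\rangle^2\int_0^1d_{i,t}^2\,dt\Big)^{1/2}\le\|U\|+\|Q\|^2d_* .
$$
The supremum of the left-hand side over $w$ is $\zeta$. This proves (21).

**Step 3: backward induction.** The hypothesis of Step 2 is empty for $k=L$. Suppose that it holds for some $k\ge1$. Apply Lemma 9 to (21), with the tensor $T^{(k)}$ for a bilinear layer and the diagonal tensor for an activation layer. In the two cases, respectively,
$$
Y_k\le\lambda_k+\big\|T_1^{(k)}[\beta^{(k)}-\mathbb E\beta^{(k)}]\big\|\prec\lambda,\qquad Y_k\le\lambda_k+\kappa\max_i|\beta_i-\mathbb E\beta_i|\prec\lambda .
$$
So the hypothesis holds for $k-1$. By induction, (21) holds for $k=0$, that is, for $\nabla F$. For a deterministic unit vector $u$, Itô's isometry and Jensen's inequality give
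$$
\langle u,\Sigma_tu\rangle=\mathbb E_t\int_t^1\big|\mathbb E_s[Z_s]^Tu\big|^2ds\le\mathbb E_t\int_t^1|Z_s^Tu|^2ds\le\mathbb E_t[\zeta^2].
$$
Thus $\mathbb E\|\Sigma_t\|\le\mathbb E\zeta^2$, and $\mathcal S(F)\le2\|\zeta\|_{L^2}$. Taking $q=\log D$ in (20) and (21) proves the theorem for smooth activations.

**Step 4: Lipschitz activations.** Convolve each $\tau_i$ with a smooth probability density supported in $[-\epsilon,\epsilon]$, and mark the resulting NN by a superscript $\epsilon$. The Lipschitz bounds, the numbers $c_i$ and the free biases remain valid. As $\epsilon\to0$, $z^\epsilon\to z$ pointwise. Moreover, $z^\epsilon$ and $\beta^\epsilon$ are bounded by a polynomial in $|\theta|$ that does not depend on $\epsilon\le1$.

We claim that $(\tau_i^\epsilon)'(x_i^\epsilon)\to\tau_i'(x_i)$ in probability. This is clear for regular neurons. For a rough neuron, condition on the projection of $\theta$ onto $e_i^\perp$. By (F2),
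$$
x_i=m+\xi/|e_i|,\qquad x_i^\epsilon=m^\epsilon+\xi/|e_i|,
$$
where $\xi\sim\mathcal N(0,1)$, and the constants satisfy $m^\epsilon\to m$. The functions $(\tau_i^\epsilon)'(m^\epsilon+\cdot)$ are uniformly bounded, and converge to $\tau_i'(m+\cdot)$ in $L^1_{loc}$. This proves the claim.

Hence $z^\epsilon\to z$ and $\beta^\epsilon\to\beta$ in every $L^q$. It follows that $\lambda^\epsilon\to\lambda$, and that $2\kappa$ is an admissible scale for small $\epsilon$. It also follows that $\nabla F^\epsilon\to\nabla F=\beta^{(0)}$ in $L^2$, so that $\mathcal S(F^\epsilon)\to\mathcal S(F)$ by (9). The bounds of Steps 1 and 3 therefore pass to the limit. The bound on $d_M$ follows from Theorem 2. ∎

## Appendix F. Proofs of Corollaries 5, 6 and 7

**Corollary 5.** The last layer has $\beta^{(L)}=1$ and $T_1^{(L)}[1]=n^{-1/2}I$, so $\lambda_L=n^{-1/2}$. For $1\le l<L$, the vector $\beta^{(l)}$ is linear in $w$, with coefficients independent of $w$. So $\lambda_l=0$.

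Given the parameters other than $(b,w)$, the output is centered Gaussian with variance $V=\sigma_b^2+|x^{(L)}|^2/n$. We have $n^{-1/2}|x^{(L)}|=\|T_2^{(L)}[x^{(L)}]\|$. By (20),
$$
|\nabla V|\le2n^{-1}|x^{(L)}|\,\|A_LR\|\prec n^{-1/2}.
$$
The Gaussian Poincaré inequality then gives $\operatorname{Var}V\le\Lambda/n$.

For a Borel set $S$, let $\psi(v)=\mathbb P(\sqrt v\,N\in S)$. Its first two derivatives are bounded on $[1/2,\infty)$ by an absolute constant, and $0\le\psi\le1$. So
$$
|\psi(v)-\psi(1)-\psi'(1)(v-1)|\le C(v-1)^2\qquad\text{for all }v\ge0 .
$$
Take $v=V/\sigma^2$ and average. This gives $d_{TV}(F,N)\le C\operatorname{Var}V/\sigma^4$. ∎

**Corollary 6.** Write $W^{(l,k)}=\mathbb EW^{(l,k)}+T_3^{(l,k)}[\xi]$, with $\xi$ standard Gaussian of dimension at most $L^2n^2$. Take $\theta=(b^{(1)},\dots,b^{(L)},\xi)$. Then (12) is a Gaussian NN whose layers are the vectors $\tau(h^{(l)})$, the vectors $T^{(l,k)}(\tau(h^{(k)}),\xi)$, and the final scalar product. The means $\mathbb EW^{(l,k)}$ have norm at most $\sqrt{K_0}$, and are absorbed in the affine maps.

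By (10), $\|T^{(l,k)}\|_\triangle^2\le K_0$. The coordinate $b_i^{(l)}$ is a free bias of norm one, and $D=O(n^2)$. The last layer has $\|T\|_\triangle=1$ and influence $n^{-1/2}$. It remains to control the first moments.

(a) Change the sign of all the $b^{(l)}$. This preserves the law of $\theta$ and the value of $F$. It changes the sign of every $h^{(l)}$ and $\tau(h^{(l)})$, and of the backward signals of all layers but the last. So all these vectors are centered. Hence $\kappa=O(1)$ and $\lambda=n^{-1/2}$.

(b) The same vectors now have laws that are invariant under a transitive group, so their means are multiples of $\mathbf 1$. Lemma 9, applied to $g=\xi$, gives $\|W^{(l,k)}\|_{L^q}\le Cq^2$ for $q\ge\log D$. By induction on $l$, $\mathbb E|h^{(l)}|\le C(\log n)^C\sqrt n$. So the means of $\tau(h^{(l)})$, $u$ and $u'$ have the form $m\mathbf 1$, with $|m|\le C(\log n)^C$. For each weight matrix and its tensor,
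$$
\|T_2[\mathbf 1]\|^2=\|\operatorname{Cov}(W\mathbf 1)\|\le K_0,\qquad\|T_1[\mathbf 1]\|^2=\|\operatorname{Cov}(W^T\mathbf 1)\|\le K_0 .
$$
The first bound gives $\kappa\le C(\log n)^C$. By Theorem 4, $|\mathbb E\beta|\le\Lambda$. So the mean backward signal of each layer but the last has the form $m'\mathbf 1$, with $|m'|\le\Lambda n^{-1/2}$. With the second bound, this gives $\lambda\le C(\log n)^Cn^{-1/2}$.

In both cases Theorem 4 concludes. ∎

**Corollary 7.** Use the bilinear map $T(X,Y)=n^{-1/2}XY$ on $n\times n$ matrices. It satisfies $\|T\|_\triangle=1$ and $\|T_m[X]\|=n^{-1/2}\|X\|$. After the layers that compute $X^{(L)}$, add the layers
$$
\Psi_1=T(X^{(L)T},X^{(L)}),\qquad\Psi_{j+1}=T(\Psi_j,\Psi_1).
$$
Then $\Psi_j=\sqrt n\,(n^{-1}X^{(L)T}X^{(L)})^j$ and $F=\langle n^{-1/2}I,\Psi_k\rangle_{HS}$. All neurons are regular.

Multiply $X^{(0)}$ on the right by a signed permutation matrix $S$. This preserves the law of $\theta$ and the value of $F$. It multiplies the layers up to $X^{(L)}$, and their backward signals, on the right by $S$. Taking $S=-I$ shows that these are centered, so those layers have zero influence. The same operation conjugates each $\Psi_j$ and its backward signal by $S$, so their means are multiples of $I$.

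The NN that stops at $\Psi_1$ has $\kappa=O(1)$. By (20), every fixed moment of $n^{-1/2}\|X^{(L)}\|$ is at most $C(\log n)^C$. Hence $n^{-1/2}\|\mathbb E\Psi_j\|\le C(\log n)^C$, and the whole NN has $\kappa\le C(\log n)^C$. The mean backward signal of $\Psi_j$ is $mI$, with $|m|\sqrt n\le\Lambda$. Its influence is therefore $|m|n^{-1/2}\le\Lambda/n$, and Theorem 4 concludes. ∎
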